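# The Limits of Approximate Segmentation for Stationary Vector Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal component analysis of Chang, Guo and Yao transforms a $p$-variate time series into mutually uncorrelated subseries. When no such transformation exists, the correlations between the subseries are ignored. We determine how much has to be ignored in the worst case. The criterion is the predictive strength, that is, the sum of the squared correlations of the standardized series at lags $1,\ldots,m$. Let the subseries have prescribed dimensions $\pi_1p,\ldots,\pi_qp$ between $2$ and $p/2$, let $p$ be large, and let $m\le p^{1/6}$. The worst-case share retained by the best orthogonal transformation is then
$$\sum_j\pi_j^2+\Theta\Big(m^{-1/2}\sum_j\pi_j^{3/2}+m^{-1}\Big),$$
with absolute constants. The first term is essentially what a random grouping guarantees. A randomized procedure based on eigenanalysis attains the bound for every stationary series, and a Gaussian moving average shows that it is sharp. For that series and $q$ equal groups, forecasting the subseries separately yields only a fraction $O(1/q+1/m)$ of the attainable reduction in mean squared error. This remains true with non-orthogonal transformations and nonlinear predictors that use the whole past.

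## 1. Introduction

A vector autoregression with $m$ lags and $p$ components has $mp^2$ coefficients. One way to reduce this number is to transform the series linearly and model a few low-dimensional subseries separately. Chang, Guo and Yao (2018) find the transformation by a single eigenanalysis, a method they call TS-PCA. Their theory assumes that the series is a linear mixture of uncorrelated subseries. They also recommend the method when this assumption fails, in which case it gives an approximate segmentation. In their Section 6 they explain its forecasting performance through the *predictive strength*, a sum of squared correlations that is invariant under orthogonal transformations. An exact segmentation places all of this strength inside the subseries. This leaves open how much of it an approximate segmentation can be relied on to keep.

Related work falls into two groups. The first assumes that a segmentation exists, exactly or up to a small perturbation, and studies its recovery. It includes second-order source separation (Belouchrani et al., 1997), the extensions of TS-PCA to spatial and matrix-valued data (Zhang, Hao and Yao, 2022; Han et al., 2024), and the analyses of joint diagonalization and block diagonalization by He and Kressner (2024) and Cai and Li (2021). The second concerns matrices with no such structure. Von Neumann (1942) and Herrero and Szarek (1986) showed that some large matrices stay a fixed distance away from all reducible ones. Hastings (2007) proved that random unitary matrices form expanders, and gave a matching universal lower bound for the second eigenvalue of the associated map. Such an eigenvalue bound supplies a matrix normalized in Frobenius norm, whereas a segmentation requires orthogonal projections of prescribed ranks. To our knowledge, matching bounds for the retained share have not been given.

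This paper gives such bounds, for group sizes between $2$ and $p/2$, large $p$ and $m\le p^{1/6}$. For $q$ equal groups, the worst-case share is
$$\frac1q+\Theta\Big(\frac1{\sqrt{qm}}+\frac1m\Big).$$
The guarantee needs no condition on the autocovariances. The series that shows it to be sharp is Gaussian, has a well-conditioned spectral density, and has a constant fraction of its variance predictable. If $m$ is much larger than $q$, no transformation of this series does appreciably better than a random grouping of its coordinates. A corresponding bound holds for mean squared forecast errors.

The closest analogue is in graph theory. Alon (1997) showed that every large regular graph of degree $m$ has a bisection keeping a share $1/2+c/\sqrt m$ of its edges inside the two halves. Random regular graphs show that this order is right (Bollobás, 1988). In our problem the number of lags plays the role of the degree, although the autocovariance matrices need not be sparse in any basis. We borrow the device of adding a scaled sum over neighbours to a random variable; see Räty and Tomon (2024). We also use, as Hastings (2007) does, that certain traces are sums of squares. An inequality of Bandeira, Boedihardjo and van Handel (2023) lets us pass to projections without losing a logarithm.

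Section 2 describes the setting and the procedure. Section 3 states the guarantee, the matching example and the consequences for forecasting. Section 4 contains final remarks, and the proofs are in the Appendix. We write $\|H\|_2$ and $\|H\|_F$ for the spectral and Frobenius norms, $\langle H,H'\rangle=\operatorname{tr}(H^{\mathsf T}H')$, and $\preceq$ for the semidefinite order. All projections are orthogonal. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2. Methodology

### 2.1. Setting

Let $y_t$ be a $p$-variate weakly stationary series with mean zero and $\operatorname{Var}(y_t)=I_p$. Put $\Sigma(h)=\operatorname{Cov}(y_{t+h},y_t)$. Fix a number of lags $m\ge1$, which is $k_0$ in Chang, Guo and Yao (2018). The predictive strength is
$$\Omega=\sum_{h=1}^m\|\Sigma(h)\|_F^2,$$
and we assume $\Omega>0$.

Let $A=(A_1,\ldots,A_q)$ be an orthogonal matrix, where $A_j$ has $p_j$ columns. The subseries $A_j^{\mathsf T}y_t$ retain the share
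$$R(A)=\frac1\Omega\sum_{j=1}^q\sum_{h=1}^m\|A_j^{\mathsf T}\Sigma(h)A_j\|_F^2 .$$
Thus $R(A)=1$ exactly when the subseries are mutually uncorrelated up to lag $m$. Put
$$\pi_j=\frac{p_j}p,\qquad \tau=\sum_{j=1}^q\pi_j^2,\qquad \Delta=\frac1{\sqrt m}\sum_{j=1}^q\pi_j^{3/2}+\frac1m .$$
If the coordinates are grouped at random, each entry of $\Sigma(h)$ is retained with probability at least $\sum_jp_j(p_j-1)/p^2=\tau-1/p$. So $\tau$ is the natural benchmark.

**Example 1.** TS-PCA need not improve on this benchmark. Let $p$ be a power of two, and let $H$ be a symmetric orthogonal matrix with entries $\pm p^{-1/2}$. Let $\Lambda$ be diagonal with distinct entries in $(0,1/2)$. Take $\Sigma(1)=\Lambda H$ and $\Sigma(h)=0$ for $h>1$. TS-PCA groups the eigenvectors of
$$W_y=I_p+\sum_{h=1}^m\Sigma(h)\Sigma(h)^{\mathsf T}=I_p+\Lambda^2,$$
which are the coordinate vectors. The entries in each row of $\Sigma(1)$ have equal magnitude, so every division into $q$ equal groups retains exactly $1/q$. The eigenvectors of $H$, in contrast, retain a share tending to one as $\Lambda\to I_p/4$.

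Our procedure requires two conditions, neither of which concerns the dynamics.

**Condition 1.** $2\le p_j\le p/2$ for all $j$.

**Condition 2.** $p\ge\max(p_*,m^6)$, where $p_*$ is a sufficiently large absolute constant.

### 2.2. Extracting one subseries

Let $\Sigma_1,\ldots,\Sigma_m$ be real $d\times d$ matrices. They represent the autocovariances of the part of the series not yet assigned to a group. We extract a subspace of dimension $b$, where
$$p/(10m)\le b\le d/2\le p/2. \tag{2.1}$$
Put $k=d/b$, so that $2\le k\le10m$. Let $K_1,\ldots,K_{2m}$ list the matrices $\Sigma_h/\sqrt2$ and $\Sigma_h^{\mathsf T}/\sqrt2$. For symmetric $X$ and $Y$ define
$$\omega(X,Y)=\sum_{l=1}^{2m}\operatorname{tr}(XK_lYK_l^{\mathsf T}),\qquad \omega(X)=\omega(X,X).$$
For a projection $P$, the quantity $\omega(P)=\sum_h\|P\Sigma_hP\|_F^2$ is the strength retained by its range. The total strength is $w=\omega(I)$.

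**Step 1.** Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $W=\sum_lK_lK_l^{\mathsf T}$, whose trace is $w$. Put $d_0=\lceil m^3\log^4p\rceil$, and define $J$ by $2^Jd_0\le d<2^{J+1}d_0$. Condition 2 and (2.1) ensure that $J\ge1$. Divide the indices into the classes
$$\mathcal I_0=[1,d_0],\qquad \mathcal I_s=(2^{s-1}d_0,\,2^sd_0]\ \ (1\le s<J),\qquad \mathcal I_J=(2^{J-1}d_0,\,d].$$
Let $S_s$ be the projection onto the eigenvectors in class $s$, and let $d_s$ be its rank. For $s\ge1$ put $\mu_s=\lambda_{2^{s-1}d_0}$.

**Step 2.** Construct a random symmetric matrix $X$ with mean zero, as follows.

(a) Suppose $\operatorname{tr}(WS_0)\ge w/4$. Let $H$ be the projection onto the sum of the ranges of $S_0,K_1S_0,\ldots,K_{2m}S_0$. Put $X=(\xi-1/k)H$, where $\xi$ is Bernoulli with mean $1/k$.

(b) Otherwise put $M=128m$. For each pair $1\le s\le u\le J$, diagonalize the Gram matrix of the $2m$ matrices $S_uK_lS_s$. This gives an orthogonal matrix $(o_{il})$ for which the matrices $B_i=\sum_lo_{il}S_uK_lS_s$ are orthogonal in $\langle\cdot,\cdot\rangle$. Keep those with $\|B_i\|_F^2>d_s\mu_u/M$, and rescale them to $d_s^{1/2}B_i/\|B_i\|_F$. Denote the resulting matrices, over all pairs, by $L_\alpha$, and let $s(\alpha)$ be the corresponding value of $s$. Put
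$$\Psi(Y)=\sum_\alpha L_\alpha YL_\alpha^{\mathsf T}.$$
Let $G=(G_1,\ldots,G_J)$ have independent columns, with $G_s$ consisting of $r_s=\lfloor d_s/k\rfloor$ columns distributed as $N(0,S_s/d_s)$. Define
$$Z=GG^{\mathsf T}-\mathbb E\,GG^{\mathsf T},\qquad X=\theta\{Z+\beta\Psi(Z)\},\qquad \beta=(km)^{-1/2}. \tag{2.2}$$
Here $\theta$ is a small absolute constant, fixed in Section A.2.

**Step 3.** Put $Q=I/k+X$ if the eigenvalues of this matrix lie in $[0,1]$, and $Q=I/k$ otherwise. Select each vector of an orthonormal eigenbasis of $Q$ independently, with probability equal to its eigenvalue. Then delete or add basis vectors uniformly at random until exactly $b$ are selected. Let $P$ be the projection onto their span.

In (2.2), $Z$ favours a random subspace and $\Psi(Z)$ favours the directions that are correlated with it at some lag. The classes in Step 1 allow for directions of very different predictability.

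**Proposition 1.** *Under Condition 2 and (2.1),*
$$\mathbb E\,\omega(P)\ge(k^{-2}+ck^{-3/2}m^{-1/2})\,w,\qquad \mathbb E\,\omega(I-P)\ge(1-1/k)^2\,w .$$

The second inequality says that the extraction does not deplete the remainder, so it can be repeated.

### 2.3. The complete segmentation

Order the groups so that $p_1\ge\cdots\ge p_q$. Let $r$ be the largest index with
$$\pi_r\ge1/(10m)\quad\text{and}\quad\pi_1+\cdots+\pi_r\le1/2,$$
and put $r=0$ if there is none. Extract groups $1,\ldots,r$ in turn by Steps 1–3, each time restricting the autocovariances to the orthogonal complement of the groups already chosen. Divide the remainder by one of two rules.

i. If $\pi_{r+1}\ge1/(10m)$, group any orthonormal basis of the remainder at random.

ii. Otherwise, take the restricted autocovariance matrix of largest Frobenius norm. If its symmetric part carries at least $2/5$ of its squared norm, group the eigenvectors of that part arbitrarily. If not, reduce its skew-symmetric part orthogonally to $2\times2$ blocks. Distribute the largest blocks among the groups, $\lfloor p_j/2\rfloor$ of them to group $j$, and fill the remaining places with the unused basis vectors.

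Denote the resulting random orthogonal matrix by $\widehat A$.

## 3. Theoretical properties

### 3.1. A guarantee for every series

**Theorem 1.** *Under Conditions 1 and 2, every series as in Section 2.1 satisfies*
$$\max_AR(A)\ \ge\ \mathbb E\,R(\widehat A)\ \ge\ \tau+c\Delta .$$

**Remark 1.** (i) The proof applies to any $m$ real matrices. It therefore covers standardized sample autocovariances as well.

(ii) Neither condition can simply be dropped. If all $p_j=1$ and the $\Sigma(h)$ are skew-symmetric, then $R(A)=0$ for every $A$. If $m=p^2$ and the $\Sigma(h)$ are a common small multiple of the $p^2$ matrix units, then $R(A)=\tau$ for every $A$.

### 3.2. A series for which the guarantee is sharp

Write $F(\lambda)=\sum_h\Sigma(h)e^{-ih\lambda}$, which is $2\pi$ times the spectral density.

**Theorem 2.** *For all $p\ge2$ and $m\ge1$ there is a stationary Gaussian series with mean zero and variance $I_p$ such that:*

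*(i) $\Sigma(h)=0$ for $|h|>m$, $\ \tfrac12I_p\preceq F(\lambda)\preceq\tfrac32I_p$ for all $\lambda$, and $\Omega\ge cp^2/(p+\log m)$;*

*(ii) for every $b$ and every $p\times b$ matrix $U$ with orthonormal columns,*
$$\frac1\Omega\sum_{h=1}^m\|U^{\mathsf T}\Sigma(h)U\|_F^2\le\Big(\frac bp\Big)^2+\frac C{\sqrt m}\Big(\frac bp\Big)^{3/2}+\frac{Cb}{mp}.$$

*In particular, $R(A)\le\tau+C\Delta$ for all group sizes and all orthogonal $A$.*

Theorems 1 and 2 together give the main result. Under Conditions 1 and 2,
$$c\Delta\ \le\ \inf_{\{y_t\}}\ \max_A\ R(A)-\tau\ \le\ C\Delta . \tag{3.1}$$

**Remark 2.** For equal groups, $\tau=1/q$ and $\Delta=(qm)^{-1/2}+m^{-1}$. If $m/q\to\infty$, the worst-case share is asymptotic to the benchmark $1/q$. If $q\ge m$, it is of order $1/m$, the average share of one lag. For two equal groups it is $1/2+\Theta(m^{-1/2})$.

### 3.3. Forecasting

The predictive strength is only a proxy for forecast accuracy. Moreover, orthogonality is a real restriction once the segmentation is inexact. We now remove both qualifications.

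Define the *gain* of a forecast $\widehat y_t$ by
$$\mathcal G(\widehat y_t)=\mathbb E\|y_t\|_2^2-\mathbb E\|y_t-\widehat y_t\|_2^2 .$$
Call a forecast *segmented*, with group sizes $p_1,\ldots,p_q$ summing to $p$, if
$$\widehat y_t=\sum_{j=1}^qA_j\,f_j(B_j^{\mathsf T}y_{t-1},B_j^{\mathsf T}y_{t-2},\ldots).$$
Here $A_j$ and $B_j$ are arbitrary $p\times p_j$ matrices, and $f_j$ is any square-integrable function with values in $\mathbb R^{p_j}$. This covers every method that applies a contemporaneous linear transformation, forecasts each subseries from its own past, and transforms back.

**Theorem 3.** *The series in Theorem 2 can be chosen so that the following also hold.*

*(i) For all group sizes, every segmented forecast has gain at most $C(\tau+1/m)\,\Omega$.*

*(ii) The forecast $\frac23\sum_{h=1}^m\Sigma(h)y_{t-h}$ has gain at least $2\Omega/3$. If $\log m\le p$ and the $\Sigma(h)$ are replaced by their unbiased sample versions from an independent realization of length $n\ge Cmp$, the expected gain is at least $\Omega/2\ge cp$.*

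**Remark 3.** (i) Segmentation is meant to trade some bias for a smaller estimation error. Suppose that $\tau+1/m$ is below a small absolute constant and $\log m\le p$. For this series the trade is then unfavourable as soon as $n\ge Cmp$, even if the segmented forecast is chosen by an oracle. Up to a constant, $mp$ is the sample size needed to fit a VAR($m$) by least squares at all.

(ii) Under Conditions 1 and 2, the order $\tau+1/m$ is sharp. For any series with $\kappa^{-1}I_p\preceq F\preceq\kappa I_p$, a linear forecast $\widehat y_t=\sum_h\Phi_hy_{t-h}$ satisfies
$$\sum_h\big\{2\langle\Phi_h,\Sigma(h)\rangle-\kappa\|\Phi_h\|_F^2\big\}\le\mathcal G(\widehat y_t)\le\sum_h\big\{2\langle\Phi_h,\Sigma(h)\rangle-\kappa^{-1}\|\Phi_h\|_F^2\big\}. \tag{3.2}$$
Hence no linear forecast with $m$ lags gains more than $\kappa\Omega$. Take $A$ from Theorem 1 and $P_j=A_jA_j^{\mathsf T}$. The segmented forecast with $\Phi_h=\kappa^{-1}\sum_jP_j\Sigma(h)P_j$ for $h\le m$ gains at least $\kappa^{-1}(\tau+c/m)\Omega$.

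## 4. Final remarks

Under Conditions 1 and 2, (3.1) describes what remains of segmentation when the latent structure is not assumed. A universal improvement on random grouping exists, and Example 1 shows that TS-PCA does not always deliver it. The retained share can nevertheless be small when there are many groups and many informative lags. The good forecasts reported by Chang, Guo and Yao (2018) must therefore be credited to structure in their data or to savings in estimation error.

Two questions are left open. We have not determined the best constants in (3.1), and those in our proof are too crude to guide practice at small $p$. Nor do we know the largest range of $m$ for which (3.1) holds. It includes $m\le p^{1/6}$ for large $p$, and it excludes $m=p^2$.

## Appendix: Proofs

In Sections A.1–A.3 we write $\ell=\log p$. The symbols $O$ and $o$ refer to $p\to\infty$, uniformly over $m\le p^{1/6}$, all admissible dimensions and all matrices. From (2.1),
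$$m^4\ell^4=o(b),\qquad md_0=o(b),\qquad J=O(\ell),\qquad k^{-3/2}m^{-1/2}\ge m^{-2}/32. \tag{A.1}$$

The form $\omega$ is symmetric, because the list $K_1,\ldots,K_{2m}$ is closed under transposition. It also satisfies
$$\omega(X,Y)\ge0\ \text{ for }X,Y\succeq0,\qquad |\omega(X,Y)|\le\|X\|_2\|Y\|_2\,w,\qquad \omega(I,X)=\operatorname{tr}(WX).$$
For Gaussian concentration, norms of standard Gaussian matrices, the Hanson–Wright inequality and Dudley's inequality, see Vershynin (2018).

### A.1. Three lemmas

**Lemma 1.** *Let $\mathcal B$ be the event that $I/k+X$ has an eigenvalue outside $[0,1]$. Put*
$$\varepsilon=2b^{-1/2}+4b^{-1}\mathbb E|\operatorname{tr}X|+\mathbb E\{(1+\|X\|_2)^2\,1_{\mathcal B}\}.$$
*Then both $\mathbb E\omega(P)-k^{-2}w$ and $\mathbb E\omega(I-P)-(1-1/k)^2w$ are at least $\mathbb E\omega(X)-\varepsilon w$.*

*Proof.* First condition on $Q$. Let $P'=\sum_i\xi_iv_iv_i^{\mathsf T}$ be the projection given by the independent selections in Step 3, and let $b'$ be its rank. Then
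$$\mathbb E\,\omega(P')=\omega(Q)+\sum_i\operatorname{Var}(\xi_i)\,\omega(v_iv_i^{\mathsf T})\ge\omega(Q),$$
and likewise $\mathbb E\omega(I-P')\ge\omega(I-Q)$. Also
$$\mathbb E|b'-b|\le|\operatorname{tr}Q-b|+(\operatorname{tr}Q)^{1/2}\le b^{1/2}+2|\operatorname{tr}X|.$$

Suppose $b'>b$. The deletions do not decrease $\omega(I-P')$, and $\omega(P)\ge\omega(P')-2\omega(P'-P,P')$. Given $P'$, the mean of $P'-P$ is $(1-b/b')P'$. The expected loss is therefore at most $2w|b'-b|/b$. If $b'<b$, the same argument applies to $I-P'$, whose rank is at least $b$. This accounts for the first two terms of $\varepsilon$.

Finally, $\mathbb EX=0$ gives $\mathbb E\omega(I/k+X)=k^{-2}w+\mathbb E\omega(X)$. On $\mathcal B$ we have $\omega(Q)\ge0$ and $\omega(I/k+X)\le(1+\|X\|_2)^2w$. This accounts for the last term. The matrix $I-Q$ is treated in the same way. ∎

**Lemma 2.** *In Step 2(b), $L_\alpha=L_\alpha S_{s(\alpha)}$ and $\langle L_\alpha,L_{\alpha'}\rangle=d_{s(\alpha)}1\{\alpha=\alpha'\}$. Moreover,*
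$$\sum_\alpha\frac1{d_{s(\alpha)}}\sum_l\langle L_\alpha,K_l\rangle^2\ge\frac w8, \tag{A.2}$$
$$\sum_\alpha L_\alpha L_\alpha^{\mathsf T}\preceq MI,\qquad \sum_\alpha L_\alpha^{\mathsf T}L_\alpha\preceq2mJM\,I, \tag{A.3}$$
*and for every $d\times d$ matrix $Y$,*
$$\|\Psi(Y)\|_2\le M\|Y\|_2,\qquad\|\Psi(Y)\|_F\le M(2mJ)^{1/2}\|Y\|_F. \tag{A.4}$$

*Proof.* The first two assertions hold by construction. For a fixed pair $(s,u)$, orthogonality of $(o_{il})$ gives
$$\sum_iB_iB_i^{\mathsf T}=\sum_lS_uK_lS_sK_l^{\mathsf T}S_u,\qquad \sum_i\|B_i\|_F^2=\omega(S_u,S_s),\qquad \sum_l\langle B_i,K_l\rangle^2=\|B_i\|_F^4 .$$
So the left side of (A.2) is the sum of $\|B_i\|_F^2$ over the matrices that were kept.

In case (b), $\omega(I-S_0)\ge w-2\operatorname{tr}(WS_0)\ge w/2$. By symmetry,
$$\sum_{1\le s\le u\le J}\omega(S_u,S_s)\ge w/4 .$$
Class $u-1$ contains at least $2^{u-2}d_0$ eigenvalues, each at least $\mu_u$, while $d_1+\cdots+d_u\le2^{u+1}d_0$. Hence
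$$\sum_{1\le s\le u\le J}d_s\mu_u\le8\sum_{u=1}^J\operatorname{tr}(WS_{u-1})\le8w .$$
The discarded matrices thus have total squared norm at most $2m\cdot8w/M=w/8$. This proves (A.2).

If $\mu_u=0$, then $S_uK_l=0$ for all $l$ and nothing is kept for that $u$. Otherwise a kept matrix satisfies $L_\alpha L_\alpha^{\mathsf T}\preceq(M/\mu_u)B_iB_i^{\mathsf T}$. The sum over $i$ and $s$ is at most $(M/\mu_u)S_uWS_u\preceq MS_u$. Summing over $u$ gives the first bound in (A.3). The second follows because $\|L_\alpha\|_2^2\le M$ and at most $2mJ$ indices share a value of $s(\alpha)$.

Let $L$ be the block row formed by the $L_\alpha$. Then $\Psi(Y)=L(I\otimes Y)L^{\mathsf T}$ and $\|L\|_2^2\le M$, which gives the first bound in (A.4). For the second, apply the Cauchy–Schwarz inequality and (A.3) to $\langle Y',\Psi(Y)\rangle=\sum_\alpha\langle Y'L_\alpha,L_\alpha Y\rangle$. ∎

We use the following consequence of Corollary 2.2 and Lemma 2.5 of Bandeira, Boedihardjo and van Handel (2023). Let $Y$ be a $d\times d$ matrix with centred, jointly Gaussian entries. Put $\sigma^2=\max(\|\mathbb EYY^{\mathsf T}\|_2,\|\mathbb EY^{\mathsf T}Y\|_2)$, and let $v^2$ be the spectral norm of the covariance matrix of its $d^2$ entries. Then
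$$\mathbb E\|Y\|_2\le C\{\sigma+v(\log d)^{3/2}\}. \tag{A.5}$$

**Lemma 3.** *In Step 2(b), $\mathbb E\|G\|_2^8\le C$. There is an absolute constant $C_1$ such that, with probability at least $1-p^{-2}$,*
$$\|G\|_2\le3\quad\text{and}\quad\|\Psi(Z)\|_2\le C_1(m/k)^{1/2}.$$

*Proof.* The $G_s$ have orthogonal ranges, so $\|G\|_2=\max_s\|G_s\|_2$. Consequently
$$\mathbb P(\|G\|_2>2+x)\le Je^{-d_0x^2/2},$$
which gives the moment bound.

Put $\nu=\mathbb E\|\Psi(Z)\|_2$, and let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are also independent copies of $G$, and
$$GG^{\mathsf T}-G'G'^{\mathsf T}=G_+G_-^{\mathsf T}+G_-G_+^{\mathsf T}.$$
Jensen's inequality therefore gives $\nu\le2\,\mathbb E\|Y\|_2$, where $Y=\Psi(GG'^{\mathsf T})$.

Given $G'$, the matrix $Y$ is centred Gaussian. By the orthogonality in Lemma 2,
$$\mathbb E(Y^{\mathsf T}Y\mid G')=\Psi(G'G'^{\mathsf T}).$$
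Since $\mathbb EGG^{\mathsf T}\preceq I/k$, the expected norm of this matrix is at most $M/k+\nu$. Similarly,
$$\mathbb E(YY^{\mathsf T}\mid G')=\sum_{\alpha,\alpha'}\Gamma_{\alpha\alpha'}L_\alpha L_{\alpha'}^{\mathsf T}\preceq M\|\Gamma\|_2\,I .$$
Here $\Gamma_{\alpha\alpha'}=d_s^{-1}\operatorname{tr}(G_s'^{\mathsf T}L_\alpha^{\mathsf T}L_{\alpha'}G_s')$ if $s(\alpha)=s(\alpha')=s$, and $\Gamma_{\alpha\alpha'}=0$ otherwise.

The matrix $\mathbb E\Gamma$ is diagonal, with entries $r_s/d_s\le1/k$. At most $J(2mJ)^2$ entries of $\Gamma$ are nonzero, and each has variance at most
$$2r_sd_s^{-4}\|L_\alpha^{\mathsf T}L_{\alpha'}\|_F^2\le2M/d_0^2 .$$
Hence $\mathbb E\|\Gamma-\mathbb E\Gamma\|_2=O(m^{3/2}\ell^{3/2}/d_0)=o(1/k)$. The conditional parameter $\sigma$ in (A.5) thus satisfies $\mathbb E\sigma^2\le3M/k+\nu$.

The covariance matrix of the entries of $G$ has norm at most $1/d_0$. By (A.4), the conditional parameter $v$ satisfies
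$$v\le M(2mJ/d_0)^{1/2}\|G'\|_2\le C\ell^{-3/2}\|G'\|_2 .$$
Now (A.5) gives $\nu\le C\{(3M/k+\nu)^{1/2}+1\}$. Since $k\le10m$, it follows that $\nu\le C(m/k)^{1/2}$.

On $\{\|G\|_2\le3\}$, the function $G\mapsto\|\Psi(Z)\|_2$ is $6M$-Lipschitz in Frobenius norm, by (A.4). Extend it to all $G$ with the same constant. By Markov's inequality and $\mathbb P(\|G\|_2>3)<1/4$, the extension has median at most $4\nu$. Gaussian concentration then gives
$$\mathbb P\{\|G\|_2>3\ \text{ or }\ \|\Psi(Z)\|_2>4\nu+1\}\le Je^{-d_0/2}+e^{-d_0/(72M^2)}\le p^{-2}$$
for large $p$. ∎

### A.2. Proof of Proposition 1

By Lemma 1, it suffices to show that $\mathbb E\omega(X)-\varepsilon w\ge ck^{-3/2}m^{-1/2}w$.

*Case (a).* We have $H\succeq S_0$ and $HK_lS_0=K_lS_0$. Therefore
$$\omega(H)\ge\omega(H,S_0)=\omega(I,S_0)\ge w/4,$$
and $\mathbb E\omega(X)=k^{-1}(1-k^{-1})\omega(H)\ge w/(8k)$. The event $\mathcal B$ is empty. The rank of $H$ is at most $3md_0$, so $\mathbb E|\operatorname{tr}X|\le6md_0/k$. By (A.1), $\varepsilon=o(1/k)$, and the claim follows.

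*Case (b).* Take $\theta=1/(18+2C_1)$. On the event of Lemma 3 we have $-I/k\preceq Z\preceq9I$ and $\|\beta\Psi(Z)\|_2\le C_1/k$. Hence $-I/k\preceq X\preceq I/2$ on that event, and $\mathbb P(\mathcal B)\le p^{-2}$. Always $\|X\|_2\le Cm^{1/2}(1+\|G\|_2^2)$, so the last term of $\varepsilon$ is $O(m/p)$.

Next, $\operatorname{tr}X=\theta\operatorname{tr}(ZV)$, where $V=I+\beta\sum_\alpha L_\alpha^{\mathsf T}L_\alpha$. By (A.3),
$$\operatorname{Var}(\operatorname{tr}X)=2\theta^2\sum_s\frac{r_s}{d_s^2}\|S_sVS_s\|_F^2\le2J\|V\|_2^2=O(m^3\ell^3).$$
Together with (A.1), these bounds give $\varepsilon=o(m^{-2})$.

It remains to bound $\mathbb E\omega(X)$ from below. For any fixed $d\times d$ matrix $N$, the Gaussian fourth-moment formula gives
$$\mathbb E\operatorname{tr}(ZNZN^{\mathsf T})=\sum_{s=1}^J\frac{r_s}{d_s^2}\Big[\{\operatorname{tr}(S_sN)\}^2+\operatorname{tr}(S_sNS_sN)\Big]. \tag{A.6}$$
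Let $T$ and $T'$ range over the list consisting of $I$ and the matrices $\beta^{1/2}L_\alpha$. Then $X=\theta\sum_TTZT^{\mathsf T}$. So $\theta^{-2}\mathbb E\omega(X)$ is the sum of (A.6) over all $N=T'^{\mathsf T}K_lT$.

The first terms in (A.6) are squares. We keep only those with $T=I$, $T'=\beta^{1/2}L_\alpha$ and $s=s(\alpha)$. Since $r_s\ge d_s/(2k)$, (A.2) shows that their sum is at least $\beta w/(16k)$.

The second terms have total absolute value at most
$$\frac1{kd_0}\sum_{l,T,T'}\|T'^{\mathsf T}K_lT\|_F^2=\frac{\omega\big(\sum_TTT^{\mathsf T}\big)}{kd_0}\le\frac{(1+\beta M)^2}{kd_0}\,w=o(m^{-2})\,w .$$
By the last inequality in (A.1),
$$\mathbb E\omega(X)-\varepsilon w\ge\{\theta^2/16-o(1)\}\,k^{-3/2}m^{-1/2}\,w. \qquad∎$$

### A.3. Proof of Theorem 1

Each of the first $r$ extractions satisfies (2.1), since the remaining dimension never falls below $p/2$. By the second inequality in Proposition 1 and induction, a remainder of dimension $d$ has expected strength at least $(d/p)^2\Omega$. The first inequality then shows that group $j\le r$ retains an expected share of at least
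$$\Big\{\Big(\frac{p_j}d\Big)^2+\frac c{\sqrt m}\Big(\frac{p_j}d\Big)^{3/2}\Big\}\Big(\frac dp\Big)^2\ge\pi_j^2+\frac{c\,\pi_j^{3/2}}{\sqrt{2m}}. \tag{A.7}$$
From now on let $d\ge p/2$ be the dimension of the final remainder.

*Rule i.* The random grouping retains an expected share of at least
$$\sum_{j>r}\frac{p_j(p_j-1)}{d^2}\Big(\frac dp\Big)^2\ge\sum_{j>r}\pi_j^2-\frac1p .$$
By the maximality of $r$, we have $\pi_1+\cdots+\pi_{r+1}>1/2$. Condition 1 forces $r\ge1$, and the ordering gives $\pi_1+\cdots+\pi_r>1/4$. Therefore
$$\sum_{j\le r}\pi_j^{3/2}\ge\tfrac14\pi_r^{1/2}\ge\tfrac14(10m)^{-1/2},\qquad\sum_{j>r}\pi_j^{3/2}\le\tfrac34\pi_r^{1/2}.$$
It follows that $m^{-1/2}\sum_{j\le r}\pi_j^{3/2}\ge\Delta/17$. Since $1/p=o(\Delta)$, adding (A.7) over $j\le r$ proves the theorem.

*Rule ii.* The chosen matrix carries at least a fraction $1/m$ of the remaining strength. In the symmetric case at least $2/5$ of its squared norm is retained. In the skew-symmetric case there are at most $d/2$ blocks, and we retain the largest $\sum_{j>r}\lfloor p_j/2\rfloor\ge d/3$ of them. The retained fraction is again at least $(2/3)(3/5)=2/5$. Thus the groups $j>r$ retain an expected share of at least $2(d/p)^2/(5m)$.

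On the other hand,
$$\sum_{j>r}\pi_j^2\le\frac{d/p}{10m}\le\frac{(d/p)^2}{5m}.$$
These groups therefore exceed $\sum_{j>r}\pi_j^2$ by at least $1/(20m)$. Since $m^{-1/2}\sum_{j>r}\pi_j^{3/2}\le1/m$, adding (A.7) completes the proof. ∎

### A.4. Proof of Theorem 2

Let $\Xi_1,\ldots,\Xi_m$ be independent $p\times p$ matrices with independent standard normal entries. The event
$$\sum_h\|\Xi_h\|_F^2\ge mp^2 \tag{A.8}$$
has positive probability, which tends to $1/2$ as $mp^2\to\infty$. Its probability is therefore at least an absolute constant $c_0>0$. We choose the constants in (A.9), (A.10) and (A.11) below so that each fails with probability less than $c_0/3$. We then fix a realization satisfying all four.

First,
$$\sup_\lambda\Big\|\sum_h\Xi_he^{-ih\lambda}\Big\|_2\le C_2\{m(p+\log m)\}^{1/2}. \tag{A.9}$$
By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over $8m$ equally spaced frequencies. At each frequency, the real and the imaginary part are each a standard Gaussian matrix times a scalar of size at most $m^{1/2}$. A union bound gives (A.9).

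Second, for every $b$ and every $p\times b$ matrix $U$ with orthonormal columns,
$$\sum_h\|U^{\mathsf T}\Xi_hU\|_F^2\le mb^2+C(m^{1/2}p^{1/2}b^{3/2}+pb). \tag{A.10}$$
To prove this, let $U_1,\ldots,U_4$ lie in the spectral-norm unit ball of $\mathbb R^{p\times b}$, and put
$$T=\sum_h\langle U_1^{\mathsf T}\Xi_hU_2,\ U_3^{\mathsf T}\Xi_hU_4\rangle .$$
This is a Gaussian quadratic form whose matrix has norm at most one and rank at most $mb^2$. By the Hanson–Wright inequality,
$$\mathbb P\big[\,|T-\mathbb ET|>C\{(mb^2x)^{1/2}+x\}\big]\le2e^{-x}.$$
The unit ball has a $1/8$-net with at most $17^{pb}$ points. Since $T-\mathbb ET$ is linear in each of its four arguments, the supremum of $|T-\mathbb ET|$ is at most twice its maximum over the net. Take $x=Cpb$ and a union bound over the net and over $b$. When all $U_i=U$ we have $\mathbb ET=mb^2$, and (A.10) follows.

Put $\gamma=[4C_2\{m(p+\log m)\}^{1/2}]^{-1}$. Define $\Sigma(0)=I_p$, $\Sigma(h)=\gamma\Xi_h=\Sigma(-h)^{\mathsf T}$ for $1\le h\le m$, and $\Sigma(h)=0$ otherwise. By (A.9), $\frac12I_p\preceq F\preceq\frac32I_p$. These matrices are therefore the autocovariances of a stationary Gaussian series. By (A.8), $\Omega\ge\gamma^2mp^2$, which completes (i). Dividing (A.10) by (A.8) gives (ii). ∎

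### A.5. Proof of Theorem 3

The transformations may be arbitrarily ill conditioned, so we cannot cover the parameters directly. The next lemma uses the VC dimension instead.

**Lemma 4.** *Let $\phi$ be a polynomial map of degree at most three from $\mathbb R^N$ into a Euclidean space, and let $g$ be standard Gaussian in that space. Put $\mathcal S=\{\phi(z)/\|\phi(z)\|_2:\phi(z)\ne0\}$. Then $\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle\le CN^{1/2}$.*

*Proof.* Any $n\ge N$ polynomials of degree at most three in $N$ variables have at most $(24en/N)^N$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Hence the half-spaces $\{x:\langle x,v\rangle>0\}$, $v\in\mathcal S$, have VC dimension at most $CN$.

Under any probability measure, a class of indicators with VC dimension $V$ has $L^2$ covering number at most $(2/\epsilon)^{CV}$ at radius $\epsilon\in(0,1)$ (Vershynin, 2018, Theorem 8.3.18). Under the Gaussian measure, the squared $L^2$ distance between the half-spaces given by $v$ and $v'$ is
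$$\pi^{-1}\arccos\langle v,v'\rangle\ge\pi^{-1}\|v-v'\|_2 .$$
So $\mathcal S$ has Euclidean covering numbers at most $(C/\epsilon)^{CN}$. Dudley's inequality completes the proof. ∎

For given group sizes, consider the cone of tuples $\Phi_h=AD_hB^{\mathsf T}$, $1\le h\le m$. Here $A$ and $B$ are arbitrary $p\times p$ matrices, and the $D_h$ are block diagonal with those sizes. The cone is the image of a cubic map in $2p^2+mp^2\tau$ variables. Apply Lemma 4, Gaussian concentration, and a union bound over the at most $2^p$ lists of group sizes. This gives, simultaneously for all such tuples,
$$\sum_{h=1}^m\langle\Phi_h,\Xi_h\rangle\le Cp(1+m\tau)^{1/2}\Big(\sum_{h=1}^m\|\Phi_h\|_F^2\Big)^{1/2}. \tag{A.11}$$

*Part (i).* Let $\mathcal H$ be the closed linear span of the coordinates of all the $y_s$. Let $\mathcal H_j$ be that of the $B_j^{\mathsf T}y_s$ with $s<t$. Projecting each coordinate of each $f_j$ onto $\mathcal H$ cannot increase the forecast error. By Gaussianity, an element of $\mathcal H$ orthogonal to $\mathcal H_j$ is independent of $f_j$. The projection of $f_j$ therefore lies in $\mathcal H_j$.

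By approximation in $L^2$, it suffices to treat finite sums $\widehat y_t=\sum_{h\ge1}\Phi_hy_{t-h}$ with $\Phi_h=AD_hB^{\mathsf T}$. Put $x^2=\sum_{h\le m}\|\Phi_h\|_F^2$. Since $F\succeq\frac12I_p$ and $\Sigma(h)=0$ for $h>m$, (3.2) and (A.11) give
$$\mathcal G(\widehat y_t)\le2C\gamma p(1+m\tau)^{1/2}x-\tfrac12x^2\le2C^2\gamma^2p^2(1+m\tau)\le2C^2(\tau+1/m)\,\Omega .$$

*Part (ii).* Since $F\preceq\frac32I_p$, the stated forecast has gain at least $\frac43\Omega-\frac32\cdot\frac49\Omega=\frac23\Omega$.

Now let $\widehat\Sigma(h)=(n-h)^{-1}\sum_{t=1}^{n-h}y'_{t+h}y_t'^{\mathsf T}$, computed from the independent realization $y'_t$. Each entry is an unbiased Gaussian quadratic form. For $n\ge2m$ its variance is at most $2(3/2)^2/(n-h)\le9/n$. The expected gain is therefore at least
$$\tfrac43\Omega-\tfrac23\big(\Omega+9mp^2/n\big)=\tfrac23\Omega-6mp^2/n .$$
If $\log m\le p$, then $\Omega\ge cp$ by Theorem 2(i). The last expression is then at least $\Omega/2$ once $n\ge Cmp$. ∎

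## References

Alon, N. (1997). On the edge-expansion of graphs. *Combin. Probab. Comput.*, **6**, 145–152.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.*, **234**, 419–487.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*, **45**, 434–444.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*, **9**, 241–244.

Cai, Y. and Li, P. (2021). Identification of matrix joint block diagonalization. *AISTATS*. arXiv:2011.01111.

Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. *Ann. Statist.*, **46**, 2094–2124. arXiv:1410.2323.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, **18**, 131–148.

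Han, Y., Chen, R., Zhang, C.-H. and Yao, Q. (2024). Simultaneous decorrelation of matrix time series. *J. Amer. Statist. Assoc.*, **119**, 957–969.

Hastings, M. B. (2007). Random unitaries give quantum expanders. *Phys. Rev. A*, **76**, 032315.

He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.*, **45**, 661–684.

Herrero, D. A. and Szarek, S. J. (1986). How well can an $n\times n$ matrix be approximated by reducible ones? *Duke Math. J.*, **53**, 233–248.

Räty, E. and Tomon, I. (2024). Bisection width, discrepancy, and eigenvalues of hypergraphs. arXiv preprint.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

von Neumann, J. (1942). Approximative properties of matrices of high finite order. *Portugaliae Math.*, **3**, 1–62.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, **133**, 167–178.

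Zhang, B., Hao, S. and Yao, Q. (2022). Blind source separation over space. arXiv:2201.02023.
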